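# Non-exact oracle inequalities and coordinate boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest price at which a learning procedure, allowed to leave the class, can satisfy a non-exact oracle inequality for the squared loss. The class is uniformly bounded and the distribution is unknown and arbitrary. For every convex class we determine this price, up to an additive $1/N$ and factors that depend only on the leading constant. It is $1/N$ times the squared diameter of the largest coordinate box whose typical vertex is close to a projection of the class on at most $N$ points. Without convexity, boxes characterize the rates $b_N/N$, with $b_N\ge1$ nondecreasing, that can be attained for every leading constant. For bounded targets, our procedure achieves the known "optimistic rate" with no logarithmic factors.

For convex, symmetric classes we also show that the combinatorial dimension bounds the local entropy with no logarithmic loss and no regularity assumption. If such a class is infinite dimensional and uniformly Glivenko–Cantelli, we prove that there is a gap between exact and non-exact inequalities that no procedure can close.

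## 1 Introduction

Let $F$ be a class of functions on $\Omega$, let $(X,Y)$ be a random pair in $\Omega\times\mathbb R$, and set
$$R(f)=\mathbb E(f(X)-Y)^2,\qquad R^*=\inf_{f\in F}R(f).$$
A procedure receives independent copies $(X_i,Y_i)_{i=1}^N$ of the pair and returns a function $\hat f$. It satisfies an oracle inequality with leading constant $A$ and price $\phi$ if $R(\hat f)\le AR^*+\phi$, in expectation or with high probability. The inequality is exact when $A=1$ and non-exact when $A>1$.

Mendelson [15] analysed the inequalities that follow from the isomorphic method, which compares empirical and actual risks uniformly over the class. For convex, symmetric, subgaussian classes he expressed both prices through gaussian fixed points. Under an additional "skeleton" assumption, he showed that the method leaves a gap between the two prices. He also traced its limitations to large coordinate cubes in the sets
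$$P_\sigma F=\{(f(X_i))_{i=1}^N:f\in F\},\qquad \sigma=(X_1,\dots,X_N).$$

These conclusions concern one method and one family of distributions. They lead to three questions about learning itself.

1. What is the smallest price of a non-exact inequality that any procedure can guarantee, when nothing is known about the distribution?
2. Is that price always exhibited by a cube-like structure in a coordinate projection?
3. Is there still a gap between exact and non-exact inequalities when all procedures are allowed?

Throughout, **$F$ is a nonempty class of functions with values in $[-1,1]$**, and $\hat f$ need not belong to $F$. This setting neither contains nor is contained in that of [15]. For $A>1$ put
$$\phi_A(F,N)=\inf_{\hat f}\ \sup_{(X,Y):\,\mathbb EY^2<\infty}\big(\mathbb ER(\hat f)-AR^*\big).$$
Let $\phi_{\rm ex}(F,N)$ be the same quantity with $A=1$ and the supremum restricted to $|Y|\le1$.

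The relevant structure differs from a cube in two ways: its sides may have different lengths, and it need only be close to the projection on average. Below, $\varepsilon$ is a vector of independent symmetric signs, $\varepsilon a=(\varepsilon_ia_i)$, and norms and distances are Euclidean.

**Definition 1.1.** For $V\subset\mathbb R^n$ and $0<\kappa<1$, let
$$\beta_\kappa(V)=\sup\Big\{(1-\kappa)|a|^2-\mathbb E_\varepsilon\,{\rm dist}^2(s+\varepsilon a,P_IV)\ :\ I\subset\{1,\dots,n\},\ s,a\in\mathbb R^I\Big\}.$$
Set $\beta_\kappa(F,N)=\sup_{\sigma\in\Omega^N}\beta_\kappa(P_\sigma F)$, and write $\beta$ for $\beta_{1/2}$.

The first result bounds the risk in terms of the boxes in the observed projection. Let
$$\mathcal R_N=\sup_{x_1,\dots,x_N}\mathbb E\sup_{f\in F}\frac1N\sum_{i=1}^N\varepsilon_if(x_i).$$

**Theorem A.** *There are absolute constants $\kappa_0,c_1,c_2>0$ such that every class $F$ admits a procedure with the following property. If $|Y|\le M$, $M\ge1$, $0<\kappa\le\kappa_0$ and $u\ge1$, then with probability at least $1-e^{-u}$,*
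$$R(\hat f)\le(1+c_1\kappa)R^*+\frac{c_2}{N}\Big(\beta_\kappa(P_\sigma F)+\frac{M^2u}{\kappa}\Big).\tag{1.1}$$
*The procedure does not depend on $M,\kappa,u$. Moreover, setting $\Delta=\mathcal R_N^2+M^2u/N$, with probability at least $1-e^{-u}$,*
$$R(\hat f)\le R^*+c_2\big(\sqrt{R^*\Delta}+\Delta\big).\tag{1.2}$$

The closest earlier result known to us is due to Srebro, Sridharan and Tewari [23]. They proved (1.2) for empirical risk minimization and general smooth losses, with $\mathcal R_N^2\log^3N$ in place of $\mathcal R_N^2$. For arbitrary empirical minimizers a logarithm is unavoidable (Remark 6.2). Other general non-exact inequalities appear in [11, 24]. In noiseless binary classification, the logarithm was removed in [10] and, with high probability, in [9]; see [1, 3] for noiseless regression.

The second result shows that boxes are the right parameter, and answers Questions (1) and (2). Recall that a set $J$ is $t$-shattered by $F$ if there is $s:J\to\mathbb R$ such that, for every $J'\subset J$, some $f\in F$ satisfies $f\ge s+t$ on $J'$ and $f\le s-t$ on $J\setminus J'$. Let ${\rm vc}(F,t)$ be the largest cardinality of such a set, and put
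$$\tau_k=\sup\{t>0:{\rm vc}(F,t)\ge k\},\qquad \sup\emptyset=0.$$

**Theorem B.**

1. *If $F$ is convex, then for every $A>1$ and every $N$,*
$$\phi_A(F,N)+\frac1N\ \sim_A\ \frac{\beta(F,N)+1}{N}.$$
2. *Let $F$ be arbitrary and let $b_N\ge1$ be nondecreasing. Then $\phi_A(F,N)=O(b_N/N)$ for every $A>1$ if and only if $\beta_\kappa(F,N)=O(b_N)$ for every $\kappa\in(0,1)$.*
3. *For arbitrary $F$ and $A>1$, $\ \phi_A(F,N)\lesssim_A\frac1N\big(1+\sum_{k\le N}\tau_k^2\big)$.*

Cubes cannot replace boxes here. Two convex classes with the same combinatorial dimension at every scale may have prices of different orders (Remark 6.2).

Cubes do determine the price when the leading constant multiplies only the approximation error. They also force the gap of Question (3).

**Theorem C.** *Let $F$ be convex and symmetric, with $\sup_{f\in F}\|f\|_\infty=1$, and set $\omega_N=\min_{k\ge1}(\tau_k^2+k/N)$.*

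1. *There is a procedure such that, whenever $|Y|\le1$, $\theta(X)=\mathbb E(Y|X)$ and $A>1$,*
$$\mathbb E\|\hat f-\theta\|_{L_2}^2\le A\inf_{f\in F}\|f-\theta\|_{L_2}^2+\frac{cA}{A-1}\,\omega_N,$$
*where $c$ is an absolute constant. Conversely, for every procedure there is a distribution with $|Y|\le1$ and $\theta\in F$ for which $\mathbb E\|\hat f-\theta\|_{L_2}^2\ge\omega_N/32$.*
2. *If the span of $F$ is infinite dimensional and $\tau_k\to0$, then $\phi_A(F,N)/\phi_{\rm ex}(F,N)\to0$ for every $A>1$.*

The condition $\tau_k\to0$ says that $F$ is uniformly Glivenko–Cantelli [2]. For a fixed design, rates as in (1) are governed by local entropy [16, 18]. Distribution-free rates under power-type entropy conditions were obtained in [19]. Entropy is bounded by the combinatorial dimension up to a logarithm [17], and without one if the dimension is regular [21]. The new ingredient is Theorem 4.4: for the local entropy of a convex, symmetric set, neither the logarithm nor regularity is needed.

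Our lower bounds are worst-case over the distribution. We do not determine $\phi_{\rm ex}$, and we make no claim of computational efficiency.

Section 3 contains the main step towards Theorem A. Given any preliminary predictor, we construct a new one whose leave-one-out error is controlled by a single box, with sides built from the preliminary residuals. Unless that box is well approximated by the class, the risk contracts towards $R^*$. Section 4 studies boxes and cubes in coordinate projections. In Section 5 we iterate the contraction on samples of doubling size, and Section 6 contains the lower bounds.

## 2 Notation

Positive absolute constants are denoted by $c,C,c_1,\dots$ and may change between lines. We write $x\lesssim y$ if $x\le Cy$, and $x\sim y$ if $x\lesssim y\lesssim x$. A subscript indicates dependence on a parameter.

Products of vectors are coordinatewise, $P_I$ is the projection onto the coordinates in $I$, and $a_I=P_Ia$. Let $\mathcal N(K,B)$ be the least number of translates of $B$ that cover $K$. For measurability, we assume that $F$ has a countable subclass whose projection is dense in $P_\sigma F$ for every finite $\sigma$.

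The parameter $\beta_\kappa$ is nonnegative, is unchanged by taking closures, and does not increase under coordinate projections. We will repeatedly use the identity
$$|a|^2-{\rm dist}^2(s+\varepsilon a,V)=\sup_{v\in V}\big(2\langle\varepsilon a,v-s\rangle-|v-s|^2\big).\tag{2.1}$$
The expectation of the right-hand side is a weighted offset Rademacher average, in the sense of [14].

Let ${\rm clip}$ be the coordinatewise truncation to $[-1,1]$. If $\{{\rm clip}((v-s)/b):v\in V\}$ $\delta$-shatters $J$, then $V$ $b\delta$-shatters $J$. If a convex, symmetric set $V$ $t$-shatters $J$, then $[-t,t]^J\subset P_JV$.

We will use the contraction principle for Bernoulli processes [13] and three further known results.

**Theorem 2.1** (Mendelson–Vershynin [17]). *If $T\subset[-1,1]^n$, $\delta>0$ and $\mathbb E\sup_{t\in T}\langle\varepsilon,t\rangle\ge\delta n$, then ${\rm vc}(T,c\delta)\ge c\delta^2n$.*

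This is the entropy estimate of [17] combined with Dudley's bound.

**Theorem 2.2** (Rudelson–Vershynin [21, Section 5]). *Let $D$ be the unit ball of $L_2(\mu)$, for a probability measure $\mu$ on $\{1,\dots,n\}$. If $K\subset\mathbb R^n$, $d\ge1$ and ${\rm vc}(K,t)\le dr/t$ for all $t\ge r$, then $\log\mathcal N(K,CrD)\le Cd$.*

**Theorem 2.3** (Rogers–Shephard [20]). *If $I,J$ are disjoint and $L\subset\mathbb R^{I\cup J}$ is a symmetric convex body, then*
$${\rm vol}(P_IL)\,{\rm vol}(L\cap\mathbb R^J)\le\binom{|I|+|J|}{|J|}{\rm vol}(L).$$

Finally, let $(W_t)$ be a finite adapted sequence with values in $[0,B]$ and conditional means $(\mu_t)$. For $0<\kappa\le1$, each of the inequalities
$$\sum W_t\le(1+\kappa)\sum\mu_t+\frac{2Bu}\kappa,\qquad \sum\mu_t\le(1+\kappa)\sum W_t+\frac{2Bu}\kappa\tag{2.2}$$
holds with probability at least $1-e^{-u}$. This follows from Markov's inequality, because the conditional mean of $e^{\pm\kappa W_t/B}$ is at most $\exp((e^{\pm\kappa}-1)\mu_t/B)$.

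## 3 Bounds on the leave-one-out error

Let $V\subset\mathbb R^n$ be compact and let $z\in\mathbb R^n$. Among probability measures $\rho$ on $V$, with barycentre $\bar\rho$, minimize
$$|z-\bar\rho|^2+\int|z-v|^2\,d\rho(v).$$
This is the $Q$-aggregation functional of [6, 12]. By strict convexity all minimizers have the same barycentre, which we denote by $T_V(z)$.

Fix a minimizer $\rho$ and a point $f\in V$, and put $w=T_V(z)-f$. The derivative of the functional at $\rho$ in the direction of the point mass at $f$ is nonnegative, which gives
$$|w|^2+\frac12\int|v-f|^2\,d\rho(v)\le2\langle z-f,w\rangle.\tag{3.1}$$

Now let $y\in\mathbb R^n$ be a vector of labels and let $g\in\mathbb R^n$ be a preliminary prediction. Let $(\delta_i)$ be independent $\{0,1\}$-valued variables with mean $1/5$, and define
$$\hat y_i=\mathbb E\Big[\big(T_V(g+5\delta(y-g))\big)_i\ \Big|\ \delta_i=0\Big].\tag{3.2}$$
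The value $\hat y_i$ does not depend on $y_i$. Giving the query point a default label is an idea familiar from linear prediction [4, 8].

**Lemma 3.1.** *Let $f\in V$ and $a=16(y-g)+4(y-f)$. Then*
$$|\hat y-y|^2\le|y-f|^2+\frac14\,\mathbb E\sup_{v\in V}\big(2\langle\varepsilon a,v-f\rangle-|v-f|^2\big).\tag{3.3}$$
*In particular, for every $0<\kappa<1$,*
$$|\hat y-y|^2\le(1+8\kappa)|y-f|^2+128\kappa|y-g|^2+\tfrac14\beta_\kappa(V).\tag{3.4}$$

**Proof.** Put $\zeta_i=5\delta_i-1$, $\xi=y-f$ and $z=g+5\delta(y-g)$, so that $z-f=\xi+\zeta(y-g)$. Let $\rho,w$ be as in (3.1), and set $m=\int|v-f|^2d\rho\ge|w|^2$.

Since $\frac54(1-\delta_i)=1-\zeta_i/4$, Jensen's inequality gives
$$|\hat y-y|^2\le\mathbb E\sum_i\Big(1-\frac{\zeta_i}4\Big)(w_i-\xi_i)^2\le|\xi|^2+\mathbb E\Big(\frac54|w|^2-2\langle\xi,w\rangle+\frac12\langle\zeta\xi,w\rangle\Big).$$
By (3.1), $|w|^2-2\langle\xi,w\rangle\le2\langle\zeta(y-g),w\rangle-m/2$. The expression under the last expectation is therefore at most
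$$\frac18\langle\zeta a,w\rangle-\frac m4\le\sup_{v\in V}\Big(\frac18\langle\zeta a,v-f\rangle-\frac14|v-f|^2\Big).$$
This supremum is convex in $\zeta$. The $\zeta_i$ are independent, centred and bounded by $4$, so replacing $\zeta$ by $4\varepsilon$ can only increase the expectation. This proves (3.3).

By (2.1), the expectation in (3.3) is at most $\kappa|a|^2+\beta_\kappa(V)$. Since $|a|^2\le512|y-g|^2+32|y-f|^2$, (3.4) follows. ∎

## 4 The geometry of coordinate projections

### 4.1 Boxes and the classical parameters

**Lemma 4.1.** *For every $\kappa\in(0,1)$, $\ \beta_\kappa(F,N)\le8N\mathcal R_N^2/\kappa$.*

**Proof.** Fix at most $N$ points $x_i$ and a vector $a\ne0$, and let $S=\mathbb E\sup_f\sum_ia_i\varepsilon_if(x_i)$. Repeat the point $x_i$ exactly $n_i=\lceil Na_i^2/|a|^2\rceil$ times. The resulting list has at most $2N$ entries, so its unnormalized Rademacher average is at most $2N\mathcal R_N$.

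A sum of $n_i$ signs is symmetric and has mean absolute value at least $\sqrt{n_i/2}$. By Jensen's inequality and contraction, the same average is at least $\sqrt{N/2}\,S/|a|$. Thus $S\le\sqrt{8N}\,\mathcal R_N|a|$. By (2.1), the expression in Definition 1.1 is at most $2S-\kappa|a|^2\le8N\mathcal R_N^2/\kappa$. ∎

**Lemma 4.2.** *For every $\kappa\in(0,1)$, $\ \beta_\kappa(F,N)\lesssim\kappa^{-4}\sum_{k\le N}\tau_k^2$.*

**Proof.** Fix $V=P_\sigma F$ and $I,s,a$, where we may take $a_i\ge0$. For $l\in\mathbb Z$ let $G_l=\{i\in I:2^{l-1}<a_i\le2^l\}$ and
$$H_l=\mathbb E\sup_{z\in P_IV-s}\sum_{i\in G_l}(2a_i\varepsilon_iz_i-z_i^2)\le|a_{G_l}|^2.$$
Call $l$ active if $H_l>\kappa|a_{G_l}|^2$. By (2.1), the expression in Definition 1.1 is at most
$$\sum_l\big(H_l-\kappa|a_{G_l}|^2\big)\le\sum_{l\ \rm active}4^l|G_l|.\tag{4.1}$$

For $i\in G_l$ we have
$$2a_i\varepsilon_iz_i-z_i^2\le2^{l+2}a_i\varepsilon_i\,{\rm clip}(z_i/2^{l+1}).$$
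This is clear if $|z_i|\le2^{l+1}$ or $\varepsilon_iz_i\le0$. In the remaining case the left-hand side is negative and the right-hand side is positive.

By contraction, for an active $l$ the clipped set has Bernoulli average at least $\kappa|G_l|/16$ on $G_l$. Theorem 2.1 now gives
$$|G_l|\lesssim\kappa^{-2}\,\big|\{k\le N:\tau_k\ge c\kappa2^l\}\big|.$$
Substitute this in (4.1) and sum over $l$ first. ∎

### 4.2 Boxes in convex sets

For a convex set, a weak approximation of a box can be upgraded to an arbitrarily good one. The proof uses random selection of coordinates, in the spirit of Elton's theorem [7].

**Lemma 4.3.** *Let $V\subset\mathbb R^n$ be compact and convex, let $\kappa,\eta\in(0,1)$, and assume that $\beta_\kappa(V)>0$. There are a set $I$ and a map $z:\{-1,1\}^I\to V$ such that $b=(\mathbb E\varepsilon_iz_i)_{i\in I}$ satisfies*
$$|b|^2\ge\frac{\eta\kappa^4}{128}\,\beta_\kappa(V)\qquad\text{and}\qquad\mathbb E\,|P_I(z-\mathbb Ez)-\varepsilon b|^2\le\eta|b|^2.$$
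*In particular, $\beta_\kappa(V)\lesssim\kappa^{-4}\beta(V)$.*

**Proof.** Choose $I_0,s,a$ for which the expression in Definition 1.1 is at least $\beta_\kappa(V)/2$. Then $|a|^2\ge\beta_\kappa(V)/2$. Let $v(\varepsilon)\in V$ be such that $P_{I_0}v(\varepsilon)$ is the point of $P_{I_0}V$ nearest to $s+\varepsilon a$, and put $d=(\mathbb E\varepsilon_iv_i)_{i\in I_0}$.

By (2.1), $2\langle a,d\rangle\ge\kappa|a|^2$, and so $|d|\ge\kappa|a|/2$. The nearest point map onto a convex set is $1$-Lipschitz, hence
$$\sum_{i\in I_0}{\rm Var}(v_i)\le|a|^2\le4|d|^2/\kappa^2.$$

Let $I$ contain each element of $I_0$ independently with probability $p=\eta\kappa^2/8$, and set $z=\mathbb E(v\,|\,\varepsilon_I)$. By convexity $z$ takes values in $V$, and $b=d_I$.

For $i\in I$, the remainder $r_i=z_i-\mathbb Ez_i-d_i\varepsilon_i$ consists of those terms in the Walsh expansion of $v_i$ that are indexed by sets $T\subset I$ with $T\not\subset\{i\}$. For any $T\not\subset\{i\}$, the probability that $T\cup\{i\}\subset I$ is at most $p^2$. Therefore
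$$\mathbb E_I\Big(|d_I|^2-\frac1\eta\sum_{i\in I}\mathbb E_\varepsilon r_i^2\Big)\ge p|d|^2-\frac{4p^2}{\eta\kappa^2}|d|^2=\frac p2|d|^2\ge\frac{\eta\kappa^4}{128}\beta_\kappa(V).$$
Any $I$ attaining at least this average has both properties. For the last claim, take $\eta=1/4$, which gives $\beta(V)\ge|b|^2/4$. ∎

### 4.3 Coordinate sections and local entropy

The next theorem shows that any irregularity in the combinatorial dimension of a convex, symmetric set can be removed by fixing a few coordinates.

**Theorem 4.4.** *Let $K\subset\mathbb R^n$ be compact, convex and symmetric, with ${\rm vc}(K,r)\le d$ for some $d\ge1$. There is a set $I$ with $|I|\le Cd$ such that $K'=\{z\in K:z_I=0\}$ satisfies*
$${\rm vc}(K',t)\le Cdr/t\qquad\text{for all }t\ge r.$$
*Moreover, if $D$ is as in Theorem 2.2, then for every $r'\ge r$,*
$$\log\mathcal N(K\cap r'D,\,CrD)\le Cd\log(2r'/r).$$

**Proof.** Let $\lambda=C_0r$, with $C_0$ chosen below. Select $I$ maximizing ${\rm vol}(P_IK)/\lambda^{|I|}$, where the empty projection has volume $1$.

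We first bound $|I|$, assuming it is nonempty. Let $Z$ be uniformly distributed in $P_IK$, and let $\ell_i$ be the length of the chord of $P_IK$ through $Z$ in direction $i$. By Fubini's theorem and maximality,
$$\mathbb E\,\ell_i^{-1}=\frac{{\rm vol}(P_{I\setminus\{i\}}K)}{{\rm vol}(P_IK)}\le\frac1\lambda.$$

Given $J\subset I$, let $Z'$ be a conditionally independent copy of $Z$ given $Z_{I\setminus J}$. For $i\in J$, conditionally on $Z'$ and the other coordinates of $Z$, the variable $Z_i$ is uniform on its chord. Hence
$$\Pr(|Z_i-Z_i'|\le\lambda/4)\le(\lambda/2)\,\mathbb E\ell_i^{-1}\le1/2.$$
Some realization of $(Z-Z')/2\in P_IK$ therefore vanishes outside $J$ and exceeds $\lambda/8$ in absolute value on at least half of $J$.

Apply this with $J=\{i:\varepsilon_i=1\}$. For $T=\{{\rm clip}(8z/\lambda):z\in P_IK\}$, contraction gives
$$\mathbb E\sup_{t\in T}\sum_{i\in I}\varepsilon_it_i\ge\mathbb E\sup_{t\in T}\sum_{i\in I}\varepsilon_i|t_i|\ge|I|/4.$$
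By Theorem 2.1, ${\rm vc}(K,c\lambda)\ge c|I|$. Taking $C_0=1/c$ yields $|I|\le Cd$.

Next, suppose that a nonempty set $J$ is $t$-shattered by $K'$, with $t\ge r$. Then $|J|\le d$, $J\cap I=\emptyset$, and
$$[-t,t]^J\subset P_JK'=(P_{I\cup J}K)\cap\mathbb R^J.$$
By Theorem 2.3 and maximality,
$$(2t)^{|J|}\le\binom{|I|+|J|}{|J|}\frac{{\rm vol}(P_{I\cup J}K)}{{\rm vol}(P_IK)}\le\Big(\frac{e\lambda(|I|+|J|)}{|J|}\Big)^{|J|}.$$
Thus $|J|\le Cdr/t$.

Finally, set $L=K\cap r'D$. By the volumetric estimate, $P_IL$ is covered by at most $(3r'/r)^{|I|}$ sets $P_Iz_j+(r/r')P_IL$ with $z_j\in L$. So for each $z\in L$ there are $j$ and $z'\in L$ such that $z-z_j-(r/r')z'$ vanishes on $I$. That vector belongs to $3K'$, and hence
$$L\subset\bigcup_j\,(z_j+rD+3K').$$
It remains to cover $K'$ using Theorem 2.2. ∎

## 5 Upper bounds

Fix a function $g:\Omega\to[-1,1]$. Given a sample $(x_i,y_i)_{i<n}$ and a query point $x$, put $x_n=x$ and $\sigma=(x_1,\dots,x_n)$. Predict the value $\hat y_n$ of (3.2), computed for the closure $V$ of $P_\sigma F$ and the vector $(g(x_i))_{i\le n}$. This defines a function with values in $[-1,1]$, which we call the *update* of $g$.

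The construction commutes with permutations of the coordinates. Thus the update is symmetric in the sample, and $\hat y_i$ is the value at $x_i$ of the update based on the other $n-1$ pairs.

To pass from a leave-one-out bound to a high probability one, we use the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1].

**Lemma 5.1.** *Let $Z_i=(X_i,Y_i)$, $i\le2m$, be independent copies of $(X,Y)$, where $|Y|\le M$ and $M\ge1$. Put $\sigma=(X_i)_{i\le2m}$. Let $h_t$ be the update of $g$ based on $Z_1,\dots,Z_{t-1}$, and let $\bar g=m^{-1}\sum_{t=m+1}^{2m}h_t$. If $f\in F$, $0<\kappa\le10^{-3}$ and $u>0$, then with probability at least $1-3e^{-u}$,*
$$R(\bar g)\le(1+12\kappa)R(f)+130\kappa R(g)+\frac1m\Big(\beta_\kappa(P_\sigma F)+\frac{CM^2u}\kappa\Big).$$

**Proof.** All sums over $t$ run from $m+1$ to $2m$. Let $W_t=(h_t(X_t)-Y_t)^2\le4M^2$. Its conditional mean given $Z_1,\dots,Z_{t-1}$ is $R(h_t)$. By convexity and (2.2), with probability at least $1-e^{-u}$,
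$$mR(\bar g)\le\sum_tR(h_t)\le(1+\kappa)\sum_tW_t+CM^2u/\kappa.$$

Let $\mathcal G_t$ be generated by the symmetric functions of $Z_1,\dots,Z_t$ together with $Z_{t+1},\dots,Z_{2m}$. These $\sigma$-fields decrease with $t$, and $W_t$ is $\mathcal G_{t-1}$-measurable. Set
$$H(x,y)=(1+8\kappa)(f(x)-y)^2+128\kappa(g(x)-y)^2.$$
By exchangeability and (3.4),
$$\mathbb E(W_t|\mathcal G_t)\le\frac1t\sum_{i\le t}H(Z_i)+\frac{\beta_\kappa(P_\sigma F)}{4t}.$$

Applying (2.2) in reverse time, with probability at least $1-e^{-u}$,
$$\sum_tW_t\le(1+\kappa)\Big(\sum_{i\le2m}\alpha_iH(Z_i)+\frac14\beta_\kappa(P_\sigma F)\Big)+CM^2u/\kappa,$$
where $\alpha_i=\sum_tt^{-1}\mathbf 1_{\{i\le t\}}$. Note that $\alpha_i\le1$ and $\sum_i\alpha_i=m$. A third application of (2.2), to the independent variables $\alpha_iH(Z_i)$, bounds their sum by $(1+\kappa)m\,\mathbb EH+CM^2u/\kappa$. Combining the three estimates proves the claim. ∎

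The remaining step is a recursion over sample sizes. Recursions of this kind, in which a new predictor exploits the errors of earlier ones, were used for binary classes by Simon [22] and Hanneke [9].

**Proof of Theorem A.** Take $\kappa_0=10^{-3}$. For $N=1$ the function $\hat f=0$ suffices. Otherwise let $J$ be the largest integer with $2^{J+1}-2\le N$, so that $2^J>N/4$. Take disjoint blocks of the sample of sizes $2,4,\dots,2^J$. Put $g_0=0$, let $g_j$ be obtained from $g_{j-1}$ and the $j$-th block as in Lemma 5.1, and set $\hat f=g_J$.

Fix $f\in F$ with $R(f)\le R^*+1/N$. Apply Lemma 5.1 to the $j$-th block, conditionally on the earlier ones, with $u_j=u+2+J-j$. The total failure probability is less than $e^{-u}$. Write $q=130\kappa\le1/4$. Iterating,
$$R(\hat f)\le\frac{1+12\kappa}{1-q}R(f)+q^JM^2+\sum_{j=1}^J\frac{q^{J-j}}{2^{j-1}}\Big(\beta_\kappa(P_\sigma F)+\frac{CM^2u_j}\kappa\Big).$$
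Since $q^J\le4/N$ and $q^{J-j}2^{1-j}\le8\cdot2^{-(J-j)}/N$, this is (1.1).

By Lemma 4.1, the right-hand side of (1.1) is at most $R^*+C(\kappa R^*+\Delta/\kappa)$. Choosing $\kappa=\min\{\kappa_0,\sqrt{\Delta/R^*}\}$, with $\kappa=\kappa_0$ if $R^*=0$, gives (1.2). ∎

**Corollary 5.2.** *For every $A>1$ there are $\kappa=\kappa(A)\in(0,1)$ and a procedure such that, whenever $\mathbb EY^2<\infty$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$R(\hat f)\le AR^*+C(A)\,\frac{\beta_\kappa(P_\sigma F)+u}{N}.$$
*In particular, $\phi_A(F,N)\lesssim_A(\beta_\kappa(F,N)+1)/N$.*

**Proof.** Let $M=(A+1)/(A-1)$. For $v,w\in[-1,1]$, the function $y\mapsto(y-v)^2-A(y-w)^2$ decreases on $[M,\infty)$ and increases on $(-\infty,-M]$. Truncating $Y$ to $[-M,M]$ can therefore only increase $R(\hat f)-AR(f)$, for each $f\in F$. Apply Theorem A to the truncated labels with $\kappa=\min\{\kappa_0,(A-1)/c_1\}$. The last claim follows by integrating the tail. ∎

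Corollary 5.2 gives the "if" part of Theorem B(2). With Lemma 4.3 it gives the upper bound in Theorem B(1), and with Lemma 4.2 it gives Theorem B(3).

**Proof of the upper bound in Theorem C(1).** Let $k$ attain the minimum defining $\omega_N$, put $n=N+1$, and let $D=\{z\in\mathbb R^n:|z|\le\sqrt n\}$. Set
$$r=C_1\big(\tau_k+\sqrt{k/N}\big),\qquad \rho=3C_2r,$$
where $C_2\ge1$ is the constant of Theorem 4.4 and $C_1\ge3$ will be chosen below.

For $\sigma\in\Omega^n$, the closure $K$ of $2P_\sigma F$ satisfies ${\rm vc}(K,r)\le k$. Select a $\rho\sqrt n$-separated set $W\subset P_\sigma F$ greedily, along a fixed enumeration of the countable subclass. Every point of $P_\sigma F$ is within $\rho\sqrt n$ of $W$, and the selection commutes with permutations. Let $\hat f$ be the update of $g=0$, with $W$ in place of $V$.

Fix $w\in W$ and apply (3.3) with $w$ in place of $f$. Here $|a_i|\le24$. For $\lambda=1/2304$, Hoeffding's lemma gives $\mathbb Ee^{2\lambda\langle\varepsilon a,z\rangle}\le e^{\lambda|z|^2/2}$. Hence the expectation in (3.3) is at most
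$$\lambda^{-1}\log\sum_{v\in W}e^{-\lambda|v-w|^2/2}.$$
By Theorem 4.4, at most $e^{Ck(j+1)}$ points of $W$ lie in $w+2^{j+1}\rho D$, where $C$ does not depend on $C_1$. The sum is thus at most
$$1+\sum_{j\ge0}\exp\big(Ck(j+1)-\lambda4^j\rho^2n/2\big)\le2,$$
provided that $C_1$ is large enough. Consequently $|\hat y-y|^2\le|y-w|^2+C$ for every $w\in W$.

Given $f\in F$, let $w$ be the point of $W$ nearest to $P_\sigma f$. It depends only on $\sigma$. Take expectations over $n$ independent pairs, use exchangeability, and subtract $\mathbb E(Y-\theta(X))^2$ from both sides. This gives
$$\mathbb E\|\hat f-\theta\|_{L_2}^2\le\frac{\mathbb E|P_\sigma\theta-w|^2+C}{n}\le A\|f-\theta\|_{L_2}^2+\frac A{A-1}\rho^2+\frac Cn.$$
Since $\rho^2+1/n\lesssim\omega_N$, the claim follows. ∎

## 6 Lower bounds

The lower bounds in Theorem B rest on the classical observation that an unseen random label cannot be predicted [5]. Suppose that the distribution $P_\varepsilon$ gives mass $p$ to each pair $(x_i,s_i+\varepsilon_ia_i)$, $i\in I$, and that the rest of its mass does not depend on $\varepsilon$. The points $x_i$ need not be distinct.

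A sample of size $m$ misses the $i$-th pair with probability at least $1-mp$, and on that event it is independent of $\varepsilon_i$. Hence every procedure satisfies
$$\mathbb E_\varepsilon\,\mathbb ER(\hat f)\ge p(1-mp)|a|^2.\tag{6.1}$$

**Theorem 6.1.** *For every class $F$ and every $\kappa\in(0,1)$,*
$$\beta_\kappa(F,N)\le\frac4\kappa\max_{m\le N}\,m\,\phi_{1+\kappa/2}(F,m)+\frac2{\kappa^2}.$$

**Proof.** Note that $\phi_A\ge0$, by considering $Y=f(X)$. Let $V$ be the projection of $F$ on $n\le N$ points, and suppose that
$$B=(1-\kappa)|a|^2-\mathbb E\,{\rm dist}^2(s+\varepsilon a,V)>0.$$
By (2.1), $B\le\sum_i(2|a_i|-\kappa a_i^2)\le n/\kappa$. This suffices when $n<2/\kappa$.

Otherwise let $m=\lfloor\kappa n/2\rfloor\ge\kappa n/4$ and $A=1+\kappa/2$, so that $1-m/n\ge A(1-\kappa)$. Take $p=1/n$. Under $P_\varepsilon$ we have $R^*={\rm dist}^2(s+\varepsilon a,V)/n$, and (6.1) gives $\phi_A(F,m)\ge AB/n$. Thus $B\le(4/\kappa)\,m\,\phi_A(F,m)$. ∎

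This completes the proof of Theorem B(2).

For Theorem B(1) we need a lower bound at the sample size $N$ itself, although the extremal box may have far fewer than $N$ coordinates. Most of the mass must then be placed at a point whose label reveals nothing. Convexity makes this possible.

**Proof of the lower bound in Theorem B(1).** Put $L=16A$, $\eta=1/(80AL^2)$ and $\lambda=1/(1+L)$. Since $\phi_A\ge0$, we may assume that $\beta(F,N)$ exceeds a constant depending on $A$.

Choose $\sigma\in\Omega^N$ such that the closure $V$ of $P_\sigma F$ has $\beta(V)\ge\beta(F,N)/2$. Let $I,z,b$ be given by Lemma 4.3 for $\kappa=1/2$ and this $\eta$. Then $|b|^2\gtrsim_A\beta(F,N)$, so we may assume $|b|^2\ge1/\eta$. Write $\bar z=\mathbb Ez$ and
$$P_I(z-\bar z)=\varepsilon b+r,\qquad \mathbb E|r|^2\le\eta|b|^2.$$

Fix $j\in I$ and let $\zeta=z_j-\bar z_j$. We will modify $z$ so that its $j$-th coordinate becomes constant. If $\zeta\equiv0$, set $t=0$ and $h=0$. Otherwise set
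$$\chi=\tfrac12\big({\rm sgn}\,\zeta-\mathbb E\,{\rm sgn}\,\zeta\big),\qquad h=\mathbb E\chi z,\qquad t=2\zeta/\mathbb E|\zeta|.$$
Since $\chi$ is centred and $|\chi|\le1$, both points $\bar z\pm h=\mathbb E(1\pm\chi)z$ belong to $V$. Also $th_j=\zeta$ and $\mathbb E|t|\le2$. As $|b_i|\le1$, Bessel's inequality gives
$$|h_I|\le|\mathbb E\chi\varepsilon b|+\mathbb E|r|\le1+\sqrt\eta\,|b|\le2\sqrt\eta\,|b|.$$

Define
$$v=\begin{cases}\bar z+\lambda(z-\bar z-th)&\text{if }|t|\le L,\\ \bar z&\text{otherwise.}\end{cases}$$
This is a convex combination of $z$, $\bar z\pm h$ and $\bar z$, so $v\in V$. Moreover $v_j=\bar z_j$. Since $\Pr(|t|>L)\le2/L$,
$$\mathbb E\,|P_I(v-\bar z)-\lambda\varepsilon b|^2\le\lambda^2|b|^2\Big(2\eta+8L^2\eta+\frac2L\Big)\le\frac{\lambda^2|b|^2}{4A}.$$

Let $P_\varepsilon$ give mass $1/(2N)$ to each pair $(x_i,\bar z_i+\lambda\varepsilon_ib_i)$, $i\in I$, and the remaining mass to $(x_j,\bar z_j)$. The vector $v$ has zero loss on that last pair, so $A\,\mathbb E_\varepsilon R^*\le\lambda^2|b|^2/(8N)$. By (6.1), every procedure has average risk at least $\lambda^2|b|^2/(4N)$. Therefore
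$$\phi_A(F,N)\ge\frac{\lambda^2|b|^2}{8N}\gtrsim_A\frac{\beta(F,N)}N.\qquad∎$$

**Remark 6.2.** On $\Omega=\mathbb N$, let $F_1=\{f:|f(k)|\le k^{-1/2}\text{ for all }k\}$ and let $F_2$ be the unit ball of $\ell_2$. Both have $\tau_k=k^{-1/2}$.

The class $F_1$ is itself a box, so $\beta(F_1,N)\gtrsim\log N$, and Lemma 4.2 gives the reverse estimate for $N\ge2$. Its price is therefore of order $(\log N)/N$ for large $N$. For $F_2$ we have $\mathcal R_N\le N^{-1/2}$, and the price is $O(1/N)$.

The isomorphic method cannot give the latter rate. Take $Y=0$ and $X$ uniform on $\lceil2N/\log N\rceil$ points. With probability tending to one some point is not observed, and its indicator is an empirical minimizer in $F_2$ with risk of order $(\log N)/N$.

The last lemma uses biased random labels on a cube, a standard construction (compare [19]).

**Lemma 6.3.** *Let $F$ be convex and symmetric and let $k\le N$. For every procedure there is a distribution with $|Y|\le1$ for which*
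$$\mathbb ER(\hat f)-R^*\ge\frac18\min\Big\{\frac kN,\Big(\frac{\tau_k^4k}N\Big)^{1/3}\Big\}.$$
*If $\tau_k^2\ge k/N$, its regression function may be taken in $F$.*

**Proof.** We may assume $\tau_k>0$. Put $t=\frac12\min\{\tau_k,\sqrt{k/N}\}$ and $\alpha=(tk/(4N))^{1/3}$. Then $t\le\alpha\le1$, and $\alpha=t$ when $\tau_k^2\ge k/N$.

Choose $k$ points $x_i$ on which the projection of $F$ contains $[-t,t]^k$. Let $X$ be uniform on them, and let $Y\in\{-1,1\}$ have conditional mean $\theta(x_i)=\alpha\varepsilon_i$. Then $\inf_f\|f-\theta\|_{L_2}^2\le(\alpha-t)^2$.

The law of each label has relative entropy at most $\alpha^2$ with respect to a symmetric sign. So the mutual information between $\varepsilon_i$ and the sample is at most $\alpha^2N/k$. By Pinsker's inequality, the posterior mean $m_i$ of $\varepsilon_i$ satisfies $\mathbb Em_i^2\le2\alpha^2N/k$. Averaging over $\varepsilon$,
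$$\mathbb E_\varepsilon\big(\mathbb ER(\hat f)-R^*\big)\ge\alpha^2-\frac{2\alpha^4N}k-(\alpha-t)^2\ge\frac{\alpha t}2,$$
which is the stated bound. ∎

**End of the proof of Theorem C.** Let $k$ be the largest integer with $\tau_k^2\ge k/N$. Since $\tau_1=1$ and $(\tau_k)$ is nonincreasing, $1\le k\le N$. Then
$$\omega_N\le\tau_{k+1}^2+\frac{k+1}N\le\frac{4k}N,$$
and Lemma 6.3 gives the lower bound in (1).

For (2), set
$$e_N=\max_{k\le N}\min\big\{k/N,\ (\tau_k^4k/N)^{1/3}\big\},$$
so that $\phi_{\rm ex}(F,N)\ge e_N/8$. Because $\tau_k\to0$, we have $e_N\to0$. Because $F$ is convex, symmetric and infinite dimensional, every $\tau_k$ is positive, and so $Ne_N\to\infty$.

If $Ne_N<k\le N$, the definition of $e_N$ forces $\tau_k^2\le e_N^{3/2}(N/k)^{1/2}$. By Theorem B(3),
$$\frac{\phi_A(F,N)}{\phi_{\rm ex}(F,N)}\lesssim_A\frac{1+\sum_{k\le Ne_N}\tau_k^2}{Ne_N}+2\sqrt{e_N}.$$
Both terms tend to zero. ∎
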